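# Minimax Estimation of Functional Average Treatment Effects, from Sparse to Dense Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal methods for functional outcomes usually treat each subject's curve as known, or as recoverable almost without error. In longitudinal studies the curve is a handful of noisy measurements. We determine the sup-norm minimax rate for the Functional Average Treatment Effect (FATE) from $n$ subjects with $m$ measurements each, for every $m$, in Hölder models with all nuisance functions unknown. Apart from one critical case, the bounds match up to constants whenever the propensity score is at least as smooth as the regression functions, or a scalar effect would be $\sqrt n$-estimable. The rate can be polynomially slower than both the rate for a functional mean and the rate for a scalar treatment effect. We attain it by weighting subjects differently at different time scales, and we prove that smoothing the curves and then weighting them cannot attain it in general. Finally, we give necessary and sufficient conditions for $\sqrt n$-estimation of the FATE. When these hold strictly, we construct simultaneous confidence bands that are asymptotically as narrow as if the curves and nuisance functions were known.

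## 1 Introduction

Many studies ask how a treatment changes a trajectory, such as mobility or quality of life over a number of years. Ecker et al. (2024) approach this question by function-on-scalar regression, and X. Liu et al. (2024) by doubly robust estimation with parametric working models. Testa et al. (2025) propose the cross-fitted estimator DR-FoS, which allows flexible nuisance models and is designed for simultaneous bands. Their theory takes whole curves as data, whereas their application interpolates at most eight survey waves per subject. Nie et al. (2026) account for discrete observation in a difference-in-differences design. They require every curve to be recovered with error $o_P(n^{-1/2})$, which under measurement noise takes far more than $n$ measurements per subject. It has remained unclear what can be learned from fewer.

Two neighbouring problems are well understood. Without confounding, the rate for a mean curve has a transition between sparse and dense sampling (Li and Hsing, 2010; Cai and Yuan, 2011; Berger et al., 2023). With a scalar outcome, the rate for a treatment effect has a transition between rough and smooth nuisance functions (Robins et al., 2008, 2009, 2017). One might expect the FATE to inherit the slower of these two rates.

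In this paper we show that it does not. For example, with $p$ covariates, random visit times and Lipschitz nuisance functions, the minimax rate is

$$
\frac1{\sqrt n}+\Big(\frac{\log n}{nm}\Big)^{1/3}+n^{-4/(p+4)}+\Big(\frac{\log n}{n^2m}\Big)^{2/(p+5)} .
$$

The last term belongs to neither neighbouring problem. It dominates when $m$ is bounded and $p\ge 8$.

We make three contributions. First, we find the rate for general smoothness, under both random and common visit times (Theorem 2). Second, we describe how it can be attained. Estimators that smooth the curves and then weight them lose a power of $n$ (Theorem 4). Weights that vary with the time scale are optimal, and can be tuned from the data (Theorem 5). Third, we determine exactly when $\sqrt n$-estimation is possible, and recover the efficient Gaussian limit (Theorem 6).

Several tools are borrowed. The lower bound uses the random-bump priors of Birgé and Massart (1995) and Robins et al. (2009), which Kennedy et al. (2024) localized for conditional effects. S. Liu and Neykov (2026) compare many such mixtures with one baseline to treat the sup-norm, as we do. Our weights follow the truncated higher-order expansions of Kerkyacharian and Picard (1996) and Robins et al. (2008, 2017). When $m=1$, the visit time resembles a randomized dose. Bonvini and Kennedy (2022) and Zhang et al. (2026) give higher-order upper bounds for dose-response curves, using one bandwidth and one covariate resolution. The new ingredients here are a covariate resolution that changes with the time scale, and a prior on latent curves that conceals confounding for any number of repeated measurements.

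Section 2 gives the model, Section 3 the results, and Section 4 an example. Section 5 concludes. Proofs are in the Appendix.

### 1.1 Notation and setup

Let $\mathcal T=[0,1]$. Subjects are $n$ independent copies of $(A,X,\mathcal Y)$, with treatment $A\in\{0,1\}$, covariates $X\in[0,1]^p$ and outcome $\mathcal Y\in C(\mathcal T)$. For subject $i$ we observe $A_i$, $X_i$ and

$$
(T_{ij},Y_{ij}),\qquad Y_{ij}=\mathcal Y_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m .
$$

These records are i.i.d. across subjects. We write $\|\cdot\|$ for the sup-norm of a function and the operator norm of a matrix. The Hölder norm is $\|\cdot\|_{C^s}$, with $C^1$ meaning Lipschitz. Constants in $\lesssim$ and $\asymp$ depend on the fixed parameters of the model, and never on $n$ or $m$. Statements hold for all $n$ above such a constant and all $m\ge1$.

## 2 Definition and identification

The target is $\beta=\mathbb E[\mathcal Y^{(1)}-\mathcal Y^{(0)}]$. Let $f$ be the density of $X$, and put

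$$
\pi^{(a)}(x)=\mathbb P[A=a\mid X=x],\qquad \mu^{(a)}(x;t)=\mathbb E[\mathcal Y(t)\mid X=x,A=a],\qquad g^{(a)}=f\pi^{(a)} .
$$

Fix $\alpha,\nu>0$, $\;0<\tau\le s\le\gamma$ with $\tau\le 1$, and $L\ge4$.

**Assumption 1 (Identifiability).** We have $\mathcal Y=\mathcal Y^{(A)}$. The pair $(\mathcal Y^{(0)},\mathcal Y^{(1)})$ is independent of $A$ given $X$. Both $g^{(0)}$ and $g^{(1)}$ are at least $1/L$.

It follows that $\beta(t)=\int\{\mu^{(1)}(x;t)-\mu^{(0)}(x;t)\}f(x)\,dx$.

**Assumption 2 (Smoothness).**

- **a.** $\|f\|_{C^\alpha}\le L$ and $\|\pi^{(1)}\|_{C^\alpha}\le L$.
- **b.** $\|\mu^{(a)}(\cdot\,;t)\|_{C^\nu}\le L$ and $\|\mu^{(a)}(x;\cdot)\|_{C^s}\le L$ for all $a,x,t$.
- **c.** $\|\beta\|_{C^\gamma}\le L$.
- **d.** $\mathbb E[\|\mathcal Y\|_{C^\tau}^q\mid A,X]\le(L\sqrt q)^q$ for all $q\ge1$.

The basic case is $\gamma=s$, where **c** follows from **b** up to a constant. Taking $\gamma>s$ allows an effect that is smoother than the regression functions.

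**Assumption 3 (Observation).** Given $(A,X,\mathcal Y)$, the pairs $(T_j,\varepsilon_j)$ are independent. Given also $T_j$, the error $\varepsilon_j$ has mean zero and $q$-th absolute moment at most $(L\sqrt q)^q$ for all $q\ge1$. The times follow one of two designs.

- **Independent design.** The $T_j$ are independent of $(A,X,\mathcal Y)$ and have a common unknown density with values in $[1/L,L]$.
- **Common design.** $T_j=(j-1/2)/m$.

For either design, let $\mathcal P$ be the class of distributions satisfying Assumptions 1–3, and define

$$
\mathcal R_{n,m}=\inf_{\hat\beta}\sup_{\mathcal P}\big(\mathbb E\|\hat\beta-\beta\|^2\big)^{1/2}.
$$

Write $\bar\alpha=\alpha/p$, $\bar\nu=\nu/p$ and $u=\bar\alpha+\bar\nu$. Let

$$
\kappa=\max\{x+y:\ x,y\ge0,\ \ ux\le1,\ \ \gamma y\le1,\ \ \bar\alpha x+sy\le1\}. \tag{1}
$$

Comparing the vertices of this polygon gives

$$
\kappa=\begin{cases}
\dfrac p{\alpha+\nu}+\dfrac1\gamma, & s/\gamma\le\nu/(\alpha+\nu),\\[2mm]
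\dfrac{p+\nu/s}{\alpha+\nu}, & s/\gamma>\nu/(\alpha+\nu),\ \ s\ge\bar\alpha,\\[2mm]
\dfrac p\alpha\Big(1-\dfrac s\gamma\Big)+\dfrac1\gamma, & s/\gamma>\nu/(\alpha+\nu),\ \ s<\bar\alpha .
\end{cases}
$$

In each case some maximizer has $y>0$. The rates that will appear are

$$
r_1=n^{-1/2},\qquad r_2=\Big(\frac{\log n}{nm}\Big)^{\frac{\gamma}{2\gamma+1}},\qquad r_3=n^{-\frac{2u}{1+2u}},\qquad r_4=\Big(\frac{\log n}{n^2m}\Big)^{\frac1{2+\kappa}} .
$$

Set $r_0=m^{-\gamma}$ in the common design and $r_0=0$ in the independent design. Finally, let $r_{n,m}=r_0+\dots+r_4$.

## 3 Estimation and inference

### 3.1 Estimation

Fix an integer $R\ge\max(\alpha,\nu,\gamma)$ and a sufficiently small $\eta>0$, depending only on $p$ and the smoothness indices. Put $J=\lceil2/\eta\rceil$.

Split the subjects into a pilot fold and working folds $0,\dots,J$, each of size $n_0=\lfloor n/(J+2)\rfloor$. From each working fold retain an independent Poisson number of subjects, with mean $\bar n=n_0-n_0^{2/3}$. If one of these numbers exceeds $n_0$, return zero. From the pilot fold compute histogram estimates $\tilde g^{(a)}$ of $g^{(a)}$, using about $\sqrt n$ cubes and truncating to $[1/L,L]$.

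**Time scales.** Let $h_\ell=2^{-\ell}$. For a dyadic interval $I$, let $b_I$ be an $\mathbb L^2(I)$-orthonormal basis of the polynomials of degree at most $R$, extended by zero. Let $\tilde\Lambda_I$ be the average of $b_Ib_I^T$ over all pilot visit times. Define

$$
\tilde{\mathcal Y}_{i,\ell}(t)=\sum_{|I|=h_\ell}b_I(t)^T\tilde\Lambda_I^{-1}\,\frac1m\sum_{j=1}^m b_I(T_{ij})Y_{ij},\qquad Z_{i,\ell}=\tilde{\mathcal Y}_{i,\ell}-\tilde{\mathcal Y}_{i,\ell-1},
$$

with $\tilde{\mathcal Y}_{i,-1}=0$ and a generalized inverse if needed. When $m$ is small, $\tilde{\mathcal Y}_{i,\ell}$ is very noisy, but it has small bias.

**Weights.** The next lemma provides weights indexed by a covariate resolution $K$. They are constructed explicitly in its proof.

**Lemma 1 (Weights).** *Fix an arm $a$, and condition on a pilot fold with $\|\tilde g^{(a)}-g^{(a)}\|\le n^{-\eta}$. Suppose that either*

*(i) $\alpha\ge\nu$, $u<1/2$ and $n\le K\le n^{2-2\eta}$; or*

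*(ii) $K$ is a power of $2^p$ in $[n^{2\eta},n]$.*

*There are weights $w^{(a)}_{i,K}$, computed from covariates and treatments only, with the following properties. Let $Z$ be a real statistic of one subject's record, with $\zeta(x)=\mathbb E[Z\mid X=x,A=a]$ in $C^\nu$, and put $\hat\theta_K(Z)=\sum_iw^{(a)}_{i,K}Z_i$.*

- **a.** *$|\mathbb E\hat\theta_K(Z)-\int f\zeta|\lesssim(K^{-u}+n^{-2})\|\zeta\|_{C^\nu}$. In case (i) this bias is also $\lesssim K^{-\bar\alpha}\|\zeta\|$.*
- **b.** *Suppose that $\mathbb E[Z^2\mid A,X]\lesssim V^2$ and $\mathbb E[|Z|^q\mid A,X]\lesssim_q(V+V^2)^q$ for all $q\ge2$. Put $\sigma=V\sqrt{K\vee n}/n$. Then $\hat\theta_K(Z)-\mathbb E\hat\theta_K(Z)$ is a sum of at most $n$ independent centred variables. Their total variance is $\lesssim\sigma^2$, and each has $\mathbb L^q$ norm $\lesssim_q n^{1/q}\sigma(n^{-\eta}+\sigma)$.*

**The estimator.** Let $C_0$ be a large constant depending on $R$. Let $\ell_*$ be the largest $\ell\ge0$ with $h_\ell^\gamma\ge\max(n^{-1},C_0^\gamma r_0,r_2,r_4)$, and return zero if there is none. Define

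$$
\hat\beta_{\ell,K}=\sum_i\big(w^{(1)}_{i,K}-w^{(0)}_{i,K}\big)Z_{i,\ell},\qquad \hat\beta=\sum_{\ell=0}^{\ell_*}\hat\beta_{\ell,K_\ell}, \tag{2}
$$

and truncate $\hat\beta$ to $[-2L,2L]$. To choose $K_\ell$, put

$$
V_\ell=h_\ell^\tau+(mh_\ell)^{-1/2},\qquad \sigma_{\ell,K}=\frac{V_\ell\sqrt{K\vee n}}n,\qquad B_{\ell,K}=K^{-\bar\alpha}\min(K^{-\bar\nu},h_\ell^s).
$$

If $u\ge1/2$, use case (ii) of Lemma 1 with the same $K\asymp n^{2/(1+2u)}$ at every level. If $u<1/2$, use case (i), and let $K_\ell$ minimize $\sqrt{\ell+1}\,\sigma_{\ell,K}+B_{\ell,K}$ over $[n,n^{2-2\eta}]$.

### 3.2 Optimality

**Theorem 2 (Minimax rate).** *The following hold in either design.*

- **a.** *There is $c>0$ such that every estimator satisfies $\sup_{\mathcal P}\mathbb P[\|\hat\beta-\beta\|\ge c\,r_{n,m}]\ge1/4$.*
- **b.** *Suppose that $\alpha+\nu\ge p/2$, or that $\alpha\ge\nu$ and $s\ne\alpha/p$. Then the estimator (2) has risk $\lesssim r_{n,m}$, so that*
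$$\mathcal R_{n,m}\asymp r_0+r_1+r_2+r_3+r_4 .$$
*If $\alpha\ge\nu$ and $s=\alpha/p$, the upper bound holds with $r_4\log n$ in place of $r_4$.*

**Remark.** The terms $r_0,r_1,r_2$ occur already in a randomized trial, and $r_3$ is the scalar rate. The term $r_4$ has the following interpretation. Divide the covariate space into $k\gg n$ cubes. Confounding at this scale can be detected only from the roughly $n^2/k$ pairs of subjects who share a cube. Each pair has about $mh$ visits in a time window of length $h$. A bias $r$ confined to an unknown window therefore goes unnoticed if $r^2n^2mh/k\lesssim\log n$. Smoothness requires $r\lesssim k^{-u}$, $r\lesssim h^\gamma$ and $r\lesssim k^{-\bar\alpha}h^s$. Writing $k=r^{-x}$ and $h=r^y$ gives (1).

Theorem 2 shows when a sparse observational study is as informative, in rate, as a trial.

**Corollary 3.** *In the independent design, let $m$ be bounded, $\gamma=s$ and $\alpha\ge\nu$. Then $\mathcal R_{n,m}\asymp(\log n/n)^{s/(2s+1)}$ if and only if*
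$$(2s+2)\alpha+(2s+1)\nu\ge sp .$$

We next show that the dependence of the weights on the time scale matters. Call an estimator *separable* if

$$
\hat\beta(t)=\sum_{i=1}^n w_i\sum_{j=1}^m k_j(t;T_{i1},\dots,T_{im})\,Y_{ij}.
$$

Here the $k_j$ are arbitrary functions, and the $w_i$ are arbitrary, possibly randomized, functions of all covariates and treatments. This class contains inverse probability weighting, matching and balancing, applied to curves smoothed by splines with a fixed penalty. It also contains DR-FoS applied to such curves, with any propensity model and least squares regression functions.

**Theorem 4 (Smoothing first is suboptimal).** *In the independent design, every separable estimator satisfies*

$$
\sup_{\mathcal P}\big(\mathbb E|\hat\beta(1/2)-\beta(1/2)|^2\big)^{1/2}\gtrsim(n^2m)^{-1/(2+1/u+1/\gamma)} .
$$

If $s/\gamma>\nu/(\alpha+\nu)$, and in particular if $\gamma=s$, then $\kappa<1/u+1/\gamma$. Separable estimators then lose a power of $n$ wherever $r_4$ is the leading term.

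In the basic case $\gamma=s$, the resolutions can be chosen from the data.

**Theorem 5 (Adaptation).** *Let $\Theta$ be a compact set of triples $(\alpha,\nu,s)$ with $\alpha\ge\nu>0$, $\alpha+\nu<p/2$ and $s\ge\tau$. There is an estimator, depending only on $(\Theta,p,\tau,L)$, whose risk for every triple in $\Theta$ and $\gamma=s$ is*
$$\lesssim r_0+r_2+r_4+(\log n/n^2)^{u/(1+2u)} .$$

The last term exceeds $r_3$ only by a logarithmic factor. For bounded $m$ it is $\lesssim r_4$, because $\kappa\ge1/u$. Adaptation then has no cost in rate.

### 3.3 Inference

By Chebyshev's inequality, Theorem 2**b** yields uniformly valid bands of width $O(r_{n,m})$. At any level above $3/4$ the worst-case width cannot be of smaller order, since the centre of the band would contradict Theorem 2**a**.

We now turn to Gaussian bands. For fully observed curves, the efficient influence function is

$$
\varphi=\mu^{(1)}(X)-\mu^{(0)}(X)+\frac{A\{\mathcal Y-\mu^{(1)}(X)\}}{\pi^{(1)}(X)}-\frac{(1-A)\{\mathcal Y-\mu^{(0)}(X)\}}{\pi^{(0)}(X)}-\beta .
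$$

To cross-fit (2), draw one Poisson count for each of the $J+2$ folds, and call their total $N_+$. Average (2) over the cyclic rotations of the folds, and multiply by $(J+2)\bar n/N_+$. Denote the result by $\check\beta$.

**Theorem 6 (Convergence to a Gaussian process).** *The following hold in either design, for all $\alpha,\nu>0$.*

- **a.** *$\mathcal R_{n,m}=O(n^{-1/2})$ if and only if $\alpha+\nu\ge p/2$ and $m\gtrsim n^{1/(2\gamma)}\log n$.*
- **b.** *Suppose that $\alpha+\nu>p/2$ and $m/(n^{1/(2\gamma)}\log n)\to\infty$. For each fixed law of $(A,X,\mathcal Y)$ in the model,*
$$\Big\|\check\beta-\beta-\frac1n\sum_{i=1}^n\varphi_i\Big\|=o_P(n^{-1/2}).$$
*Hence $\sqrt n(\check\beta-\beta)\leadsto\mathcal{GP}(0,\Sigma)$ in the sup-norm, where $\Sigma(t,t')=\mathbb E[\varphi(t)\varphi(t')]$.*

Thus $\check\beta$ is asymptotically equivalent to DR-FoS computed from the true curves and the true nuisance functions. For a twice differentiable effect, slightly more than $n^{1/4}\log n$ visits suffice, however small the path exponent $\tau$ is.

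**Remark.** We do not use the Gaussian limit theorem of Testa et al. (2025). Its tightness argument bounds the modulus of continuity of $\hat\beta$, whereas weak convergence requires that of $\sqrt n(\hat\beta-\beta)$.

Critical values can be obtained by subsampling (Politis and Romano, 1994). Form $n'=\lfloor\sqrt n\rfloor$ disjoint blocks of $n'$ subjects, and compute the estimator $\check\beta_b$ on each block $b$. Let $\hat q$ be the empirical $(1-\xi)$-quantile of $\sqrt{n'}\|\check\beta_b-\check\beta\|$.

**Proposition 7 (Simultaneous coverage).** *Under the conditions of Theorem 6**b**, if $\Sigma\ne0$, the band $\check\beta\pm\hat q/\sqrt n$ contains the whole of $\beta$ with probability tending to $1-\xi$.*

## 4 The Lipschitz case

Take $\alpha=\nu=s=\gamma=1$ and the independent design. Then $\kappa=(p+1)/2$, which gives the formula in the Introduction. For bounded $m$, Theorems 2 and 4 read as follows.

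| Covariates | Minimax rate | Lower bound for separable estimators |
|---|---|---|
| $p\le6$ | $(\log n/n)^{1/3}$ | no polynomial gap |
| $p=7$ | $(\log n/n)^{1/3}$ | $n^{-4/13}$ |
| $p\ge8$ | $(\log n/n^2)^{2/(p+5)}$ | $n^{-4/(p+6)}$ |

A scalar effect can be estimated at the rate of a trial with at most four Lipschitz confounders. For a sparsely observed effect curve the limit is seven. When $p\ge8$, additional visits improve the rate until $m\asymp n^{2/(p+4)}\log n$, and not beyond.

## 5 Conclusion

Confounding and sparse observation interact. Together they produce a rate that neither produces alone, and smoothing the curves before weighting them cannot in general attain it. With enough visits and enough smoothness, efficient simultaneous inference is recovered.

Some cases remain open. If $\alpha<\nu$ and $\alpha+\nu<p/2$, our lower bound holds, but our upper bound applies only with $\nu$ replaced by $\alpha$. If $s=\alpha/p$ and $\alpha+\nu<p/2$, the bounds may differ by a factor $\log n$. We have not treated adaptation to $\gamma>s$, or visit times that depend on the subject's characteristics. Finally, our estimator uses many folds and is designed to establish the rate. We have not studied its finite-sample performance.

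## Appendix A. Proofs of main results

Besides Bernstein's inequality, we use three standard results.

- **Rosenthal's inequality.** For independent centred $U_j$ and $q\ge2$,
$$\Big\|\sum U_j\Big\|_{\mathbb L^q}\lesssim_q\Big(\sum\mathbb EU_j^2\Big)^{1/2}+\Big(\sum\mathbb E|U_j|^q\Big)^{1/q}.$$
For a sum of a Poisson$(\bar n)$ number of copies of $U$, minus its mean, the same holds with $\bar n\mathbb EU^2$ and $\bar n\mathbb E|U|^q$ on the right.
- **Testing bound** (Tsybakov, 2009, Theorems 2.2 and 2.5). Let $\mathbb M_0,\dots,\mathbb M_H$, $H\ge1$, be mixtures of laws of the data. Suppose that $\beta$ is constant within each mixture, with values at least $2r$ apart. If $\mathrm{KL}(\mathbb M_w,\mathbb M_0)\le c_0\log(H+1)$ for all $w$, where $c_0$ is a small universal constant, then every estimator has $\sup\mathbb P[\|\hat\beta-\beta\|\ge r]\ge1/4$.
- **Jain–Marcus theorem** (van der Vaart and Wellner, 1996, Example 2.11.13). A random function with square-integrable $C^\tau$ norm satisfies the central limit theorem in $C(\mathcal T)$.

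A Poisson count exceeds $n_0$ with probability $O(e^{-cn^{1/3}})$. Since $\hat\beta$ is truncated, events of probability $O(n^{-2})$ can be ignored. We therefore treat the working folds as independent Poisson processes. Their restrictions to disjoint sets of covariate values are then independent.

### A.1 Lemma 1

We drop the superscript $(a)$. With $\delta_x$ the point mass at $x$, define

$$
\hat v_0=\frac1{\bar n}\sum_{\text{fold }0}1\{A_i=a\}Z_i\delta_{X_i},\qquad
\hat v_1=\frac1{\bar n}\sum_{\text{fold }1}\delta_{X_i},\qquad
\hat v_j=\frac1{\bar n}\sum_{\text{fold }j}1\{A_i=a\}\delta_{X_i}\quad(j\ge2).
$$

These random measures are independent. Their means have densities $v_0=g\zeta$, $v_1=f$ and $v_j=g$. Both estimators below are linear in $\hat v_0$, which defines the weights.

**Case (i): construction.** Put $H_d=(-1)^{d-1}\binom Jd\tilde g^{-d}$. The binomial theorem gives $\sum_{d=1}^JH_dg^d=1-(1-g/\tilde g)^J$. Hence

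$$
\int f\zeta=\sum_{d=1}^J\int H_d\,v_0v_1\cdots v_d+O(n^{-2}\|\zeta\|).
$$

It suffices to treat one value of $d$.

Let $N$ be the largest power of $2^p$ not exceeding $n$, and let $k_l=N2^{pl}$. Let $\Pi_l$ be the $\mathbb L^2$ projection onto piecewise polynomials of degree at most $R$ on the partition into $k_l$ dyadic cubes. Its kernel is $O(k_l)$, and vanishes unless both arguments lie in the same cube. It is therefore bounded in sup-norm, and Taylor's theorem gives $\|v-\Pi_lv\|\lesssim k_l^{-\alpha'/p}\|v\|_{C^{\alpha'}}$ for $\alpha'\le R$. Put $\Pi_{-1}=0$ and $D_l=\Pi_l-\Pi_{l-1}$.

Expand each $v_j$ as the absolutely convergent series $\sum_{l_j\ge0}D_{l_j}v_j$. Group the multi-indices by the first position $i$ at which the largest level occurs. For $\iota=(i,(l_j)_{j\ne i})$, this means that $l_i\ge\rho$, where $\rho$ is the largest of the numbers $l_j+1$ for $j<i$ and $l_j$ for $j>i$. Summing over $l_i$ gives

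$$
\int H_d\,v_0\cdots v_d=\sum_\iota T_\iota(v_0,\dots,v_d),\qquad
T_\iota(v_0,\dots,v_d)=\int H_d\,(v_i-\Pi_{\rho-1}v_i)\prod_{j\ne i}D_{l_j}v_j .
$$

The form $T_\iota$ is also defined for finite signed measures, because every factor other than the $i$-th is then a bounded function. By independence, $T_\iota(\hat v_0,\dots,\hat v_d)$ is unbiased for $T_\iota(v_0,\dots,v_d)$.

Let $|\iota|=\sum_{j\ne i}l_j$. Call $\iota$ *simple* if at most one $l_j$ is positive. For each $l$, there are $O(1)$ simple indices and $O((l+1)^J)$ other indices with $|\iota|=l$. Keep a simple index if $k_{|\iota|}\le K$, and any other index if $k_{|\iota|}\le Kn^{-\eta}$. Define $\hat\theta_K(Z)$ as the sum of $T_\iota(\hat v_0,\dots,\hat v_d)$ over $d$ and the kept indices.

**Case (i): bias.** We prove both bounds together. Either take $\nu'=\bar\nu$ and normalize $\|\zeta\|_{C^\nu}=1$, or take $\nu'=0$ and normalize $\|\zeta\|=1$. In the first case $\|v_0\|_{C^\nu}\lesssim1$, because $\alpha\ge\nu$.

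Put $k_0'=1$ and $k_l'=k_l$ for $l\ge1$, and assign level $\rho$ to the $i$-th factor. A factor at level $l$ has sup-norm $\lesssim(k_l')^{-\nu'}$ if it comes from $v_0$, and $\lesssim(k_l')^{-\bar\alpha}$ otherwise. Since $\nu'\le\bar\alpha$, the product of these bounds is largest when the exponent $\nu'$ is attached to the highest level. Thus

$$
|T_\iota(v_0,\dots,v_d)|\lesssim(k_\rho')^{-\nu'}\prod_{j\ne i}(k_{l_j}')^{-\bar\alpha}.
$$

For a discarded simple index this is at most $k_{|\iota|}^{-\bar\alpha-\nu'}$. These terms sum to $O(K^{-\bar\alpha-\nu'})$. Any other index has at least two positive levels, so its bound is at most $N^{-\bar\alpha-\nu'}k_{|\iota|}^{-\bar\alpha}$. The discarded terms of this kind sum to

$$
O\big((\log n)^J\,n^{-\bar\alpha-\nu'}(Kn^{-\eta})^{-\bar\alpha}\big).
$$

Since $K\le n^{2-2\eta}$ and $\nu'\le\bar\alpha$, this is $O((\log n)^Jn^{-\eta\bar\alpha}K^{-\bar\alpha-\nu'})$. Part **a** follows.

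**Case (i): moments.** Let $\mathsf H(x_0,\dots,x_d)=T_\iota(\delta_{x_0},\dots,\delta_{x_d})$. This vanishes unless all its arguments lie in one of the $N$ cubes $Q$ of level zero. The measure $\delta_{x_i}-\Pi_{\rho-1}\delta_{x_i}$ has bounded total variation. The kernel of $D_l$ is $O(k_l)$ and has bounded absolute integral in each argument. Consequently

$$
\|\mathsf H\|\lesssim N^d2^{p|\iota|},\qquad \int_{Q^{d+1}}|\mathsf H|\lesssim N^{-1}.
$$

Let $S_{Q,\iota}$ be the contribution of $Q$ to $T_\iota(\hat v_0,\dots,\hat v_d)$. It is $\bar n^{-d-1}$ times a sum over tuples of subjects in $Q$, one from each fold. The fold counts in $Q$ are Poisson with bounded means. Given these counts, the subjects are independent, with covariate density $O(N)$ on $Q$. Put $M_2=V$ and $M_q=V+V^2$ for $q>2$. Minkowski's inequality, applied given the counts, yields

$$
\mathbb E|S_{Q,\iota}|^q\lesssim_q N^{-q(d+1)}N^{d+1}M_q^q\int_{Q^{d+1}}|\mathsf H|^q\lesssim_q N^{-q}\,2^{p|\iota|(q-1)}M_q^q .
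$$

Sum the $\mathbb L^q$ norms over the kept indices. The simple indices give a geometric series. For the others, the factor $n^{-\eta}$ in the cutoff absorbs their polylogarithmic number. The total contribution $S_Q$ of the cube therefore satisfies

$$
\|S_Q\|_{\mathbb L^q}\lesssim_qN^{-1}(K/N)^{1-1/q}M_q .
$$

The $S_Q$ are independent. Taking $q=2$ gives $\sum_Q\mathbb ES_Q^2\lesssim\sigma^2$. For general $q$ the bound is $\lesssim_q(V+V^2)K/n^2\le\sigma(n^{-\eta}+\sigma)$. This proves **b**.

**Case (ii).** Partition the covariate space into $K$ cubes. On a cube $Q$, take a bounded basis $b$ of the polynomials of degree at most $R$, with $K\int_Qbb^T=I$. Put

$$
\hat U=K\int_Qb\,d\hat v_0,\qquad \hat F=K\int_Qb\,d\hat v_1,\qquad \hat G_j=K\int_Qbb^Td\hat v_j,\qquad \tilde G=K\int_Qbb^T\tilde g .
$$

Let $U,F,G$ be the means of the first three. The eigenvalues of $G$ and $\tilde G$ lie in $[1/L,L]$. Define $\hat\theta_K(Z)=\sum_QS_Q$, where

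$$
S_Q=\frac1K\hat F^T\Big\{\sum_{d=1}^J\prod_{j=2}^d(I-\tilde G^{-1}\hat G_j)\Big\}\tilde G^{-1}\hat U . \tag{3}
$$

With $E=I-\tilde G^{-1}G$ we have $\|E\|\lesssim n^{-\eta}$ and $\mathbb ES_Q=K^{-1}F^T(I-E^J)G^{-1}U$. Let $\Pi^g$ be the $\mathbb L^2(g)$ projection onto these piecewise polynomials, and put $\omega=f/g=1/\pi$, which has bounded $C^\alpha$ norm. Up to $O(n^{-2}\|\zeta\|)$, the bias is

$$
\int f(\Pi^g\zeta-\zeta)=-\int g\,(\omega-\Pi^g\omega)(\zeta-\Pi^g\zeta)=O(K^{-u}\|\zeta\|_{C^\nu}).
$$

This proves **a**. By Rosenthal's inequality, $\hat F-F$ and $\hat G_j-G$ have $\mathbb L^q$ norm $\lesssim_q\sqrt{K/n}$, and $\hat U-U$ has $\mathbb L^q$ norm $\lesssim_qV\sqrt{K/n}+M_q(K/n)^{1-1/q}$. Also $\|U\|\lesssim V$. Expanding (3) in these independent centred factors gives

$$
\|S_Q-\mathbb ES_Q\|_{\mathbb L^q}\lesssim_qK^{-1}\big\{V\sqrt{K/n}+M_q(K/n)^{1-1/q}\big\}.
$$

For $q=2$, the variances sum to $O(V^2/n)$. In general the right side is at most $\sigma K^{-1/2}+n^{1/q}(\sigma n^{-1/2}+\sigma^2)$. This proves **b**. ∎

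### A.2 A single time scale

We take $\eta$ small enough that $r_1+\dots+r_4\le n^{-2\eta}$. Call a level $\ell$ *admissible* if $2^\ell\le n^{1/\eta}$, $nmh_\ell\ge n^{3\eta}$ and, in the common design, $mh_\ell\ge C_0$. Put $\epsilon_\ell=\{\log n/(nmh_\ell)\}^{1/2}$. Every $\ell\le\ell_*$ is admissible and satisfies

$$
\epsilon_\ell\le r_2\le h_\ell^\gamma\le h_\ell^s . \tag{4}
$$

Let $\lambda$ be the average of the laws of $T_1,\dots,T_m$, and put $\Lambda_I=\int b_Ib_I^Td\lambda$. At admissible levels its eigenvalues are bounded above and away from zero. In the common design this holds because $\Lambda_I$ is a Riemann sum within $O(1/(mh_\ell))$ of the identity.

By Bernstein's inequality, with probability $1-O(n^{-2})$ the pilot satisfies $\|\tilde g^{(a)}-g^{(a)}\|\le n^{-\eta}$, and $\|\tilde\Lambda_I-\Lambda_I\|\lesssim\epsilon_\ell$ for every interval at every admissible level. In all upper bounds we condition on such a pilot.

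Define

$$
\mathcal S_\ell v=\sum_{|I|=h_\ell}b_I^T\tilde\Lambda_I^{-1}\int b_Iv\,d\lambda,\qquad \Delta_\ell=\mathcal S_\ell-\mathcal S_{\ell-1},\qquad \mathcal S_{-1}=0 .
$$

Let $\mathcal S^0_\ell$ be the same operator with $\Lambda_I$ in place of $\tilde\Lambda_I$. It is bounded in sup-norm and reproduces polynomials on each interval. Hence, for $s'\le R$,

$$
\|\mathcal S^0_\ell v-v\|\lesssim h_\ell^{s'}\|v\|_{C^{s'}},\qquad \|\mathcal S_\ell v-\mathcal S_\ell^0v\|\lesssim\epsilon_\ell\|v\| . \tag{5}
$$

**Lemma 8.** *Let $\ell$ be admissible, and let $K$ be as in Lemma 1, with $\sigma=\sigma_{\ell,K}\le n^{-\eta}$. Put $\Xi=\|\hat\beta_{\ell,K}-\mathbb E\hat\beta_{\ell,K}\|$. For a constant $C$,*

$$
(\mathbb E\,\Xi^2)^{1/2}\lesssim\sigma\sqrt{\ell+1},\qquad \mathbb P[\Xi>C\sigma\sqrt{\log n}]\lesssim n^{-3}.
$$

*In case (i), moreover, $\|\mathbb E\hat\beta_{\ell,K}-\Delta_\ell\beta\|\lesssim K^{-\bar\alpha}\min(K^{-\bar\nu},h_\ell^s+\epsilon_\ell)$.*

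*Proof.* Given $(A,X,\mathcal Y)$, the variable $\tilde{\mathcal Y}_\ell(t)$ is a sum of independent terms and has mean $\mathcal S_\ell\mathcal Y(t)$. Its $j$-th term is $O(|Y_j|/(mh_\ell))$, and vanishes unless $T_j$ lies in the interval containing $t$. The expected number of such visits is $O(mh_\ell)$. By Rosenthal's inequality, the conditional $\mathbb L^q$ norm of $\tilde{\mathcal Y}_\ell(t)-\mathcal S_\ell\mathcal Y(t)$ is

$$
\lesssim_q(1+\|\mathcal Y\|)\{(mh_\ell)^{-1/2}+(mh_\ell)^{-1+1/q}\}. \tag{6}
$$

By (5), $\|\Delta_\ell\mathcal Y\|\lesssim V_\ell\|\mathcal Y\|_{C^\tau}$. So $Z=Z_\ell(t)$ satisfies the conditions of Lemma 1**b** with $V=V_\ell$.

Its regression function is $\zeta(x)=\{\Delta_\ell\mu^{(a)}(x;\cdot)\}(t)$. This is an integral of $\mu^{(a)}(x;\cdot)$ against a measure of bounded total variation, so $\|\zeta\|_{C^\nu}\lesssim1$. By (5), $\|\zeta\|\lesssim h_\ell^s+\epsilon_\ell$. Lemma 1**a** now gives the bias bound.

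The function $\hat\beta_{\ell,K}-\mathbb E\hat\beta_{\ell,K}$ is piecewise polynomial. Thus $\Xi$ is bounded by a constant times its largest absolute value at $O(2^\ell)$ fixed points. At each point and for each arm, split every summand in Lemma 1**b** according to whether its absolute value exceeds $\sigma n^{-\eta/2}$, and centre both parts.

Each large part has variance $\lesssim_q\sigma^2n^{1-q\eta/2}$. For a large fixed $q$, the large parts therefore contribute $O(\sigma^2n^{-3})$ in mean square, summed over all points. By Bernstein's inequality, the sum of the small parts exceeds $z\sigma$ in absolute value with probability at most $2\exp\{-c\min(z^2,zn^{\eta/2})\}$. Since $\ell\lesssim\log n$, a union bound over the points gives both claims about $\Xi$. ∎

### A.3 Theorem 2b

Decompose

$$
\hat\beta-\beta=\sum_{\ell\le\ell_*}(\hat\beta_{\ell,K_\ell}-\Delta_\ell\beta)+(\mathcal S_{\ell_*}\beta-\beta).
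$$

By (4) and (5), the last term is $O(h_{\ell_*}^\gamma)=O(n^{-1}+r_0+r_2+r_4)$. Put $e_\ell=\sqrt{\ell+1}\,V_\ell/n$. Summing geometric series gives

$$
\sum_{\ell\le\ell_*}e_\ell\sqrt n\lesssim n^{-1/2}+\epsilon_{\ell_*}\le r_1+r_2 . \tag{7}
$$

**The case $u\ge1/2$.** Lemma 8 and (7) bound the stochastic error. All levels use the same weights, so their sum is the weighted sum of the $\tilde{\mathcal Y}_{i,\ell_*}$. Applying Lemma 1**a** once, to this statistic, bounds the remaining bias by $O(K^{-u}+n^{-2})=O(r_3)$.

**The case $u<1/2$.** Let $\mathcal C_\ell=\min_K(e_\ell\sqrt K+B_{\ell,K})$ be the criterion that defines $K_\ell$. By Lemma 8 and (4), it suffices to bound $\sum_\ell\mathcal C_\ell$. The bound below also verifies the condition $\sigma_{\ell,K_\ell}\le n^{-\eta}$.

Put

$$
K^\circ=\min\big\{e_\ell^{-2/(1+2u)},\,(h_\ell^s/e_\ell)^{2/(1+2\bar\alpha)}\big\},\qquad
\Phi_\ell(e)=\min\big\{e^{2u/(1+2u)},\,(e^{2\bar\alpha}h_\ell^s)^{1/(1+2\bar\alpha)}\big\}.
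$$

Then $B_{\ell,K^\circ}\le e_\ell\sqrt{K^\circ}=\Phi_\ell(e_\ell)$. Evaluating the criterion at the point of $[n,n^{2-2\eta}]$ nearest to $K^\circ$ gives

$$
\mathcal C_\ell\le e_\ell\sqrt n+n^{-(2-2\eta)u}+2\Phi_\ell(e_\ell).
$$

The first terms are summed in (7). The second terms sum to $O(r_3)$ for small $\eta$.

For the third terms, note that $\Phi_\ell$ is increasing and concave with $\Phi_\ell(0)=0$, and hence subadditive. Also $e_\ell\lesssim e_\ell'+e_\ell''$, where

$$
e_\ell'=\frac{\sqrt{\ell+1}\,h_\ell^\tau}n,\qquad (e_\ell'')^2=\frac{\log n}{n^2mh_\ell}=\frac{r_4^{2+\kappa}}{h_\ell}.
$$

The first entry of $\Phi_\ell$ gives $\sum_\ell\Phi_\ell(e_\ell')\lesssim r_3$.

We claim that $\Phi_\ell(e_\ell'')\le r_4$. Write $h_\ell=r_4^y$, so that $0\le y\le1/\gamma$, and let $x=\min\{1/u,(1-sy)/\bar\alpha\}$. The pair $(x,y)$ is feasible in (1), so

$$
(e_\ell'')^2=r_4^{2+\kappa-y}\le r_4^{2+x}.
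$$

If $x=1/u$, the first entry of $\Phi_\ell(e''_\ell)$ is at most $r_4$. Otherwise $\bar\alpha x+sy=1$, and the second entry is at most $r_4$. This proves the claim.

As a function of $\ell$, $\Phi_\ell(e_\ell'')$ is the minimum of two geometric sequences. They are proportional to $h_\ell^{-u/(1+2u)}$ and $h_\ell^{(s-\bar\alpha)/(1+2\bar\alpha)}$. If $s\ne\bar\alpha$, neither is constant, so the sum over $\ell\le\ell_*$ is $O(r_4)$. If $s=\bar\alpha$, the sum is $O(r_4\log n)$. ∎

### A.4 Theorem 2a

Fix a nonzero smooth function with compact support in $(0,1)^p$, bounded by one in absolute value and with integral zero. Partition $[0,1]^p$ into $k$ equal cubes. On each cube place a rescaled copy of this function, multiplied by an independent random sign. Call the resulting random field $\phi$, and let $\phi'$ be an independent copy. Then $\int\phi=0$, and $\int\phi^2=c_\phi>0$ is a constant. The $C^{\alpha'}$ norms of $\phi$ and $\phi^2$ are $O(k^{\alpha'/p})$.

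**Lemma 9.** *Let $k\ge n$ and $0<\delta_\pi\le1/2$, and let $P_+,P_-$ be two probability laws. Given the fields, draw $n$ subjects as follows. The covariate $X$ is uniform and $\pi^{(1)}=(1+\delta_\pi\phi)/2$. A latent sign $\xi$ satisfies $\mathbb E[\xi\mid A,X]=\vartheta(X)$. We observe $(A,X)$ and, if $A=1$, a variable $O\sim P_\xi$. Let $\mathbb M_0$ and $\mathbb M_1$ be the laws of the data, averaged over the fields, when respectively*

$$
\vartheta=\phi'/4\qquad\text{and}\qquad\vartheta=(\phi-\delta_\pi\phi^2)/4 .
$$

*Then $\mathrm{KL}(\mathbb M_1,\mathbb M_0)\lesssim(n^2/k)\,\delta_\pi^2\,\mathrm{KL}(P_+,P_-)$.*

*Proof.* Put $\bar P=(P_++P_-)/2$ and write $dP_\pm=(1\pm\chi)\,d\bar P$, so that $|\chi|\le1$. Then

$$
\int\chi^2d\bar P\le\int(\sqrt{dP_+}-\sqrt{dP_-})^2\le\mathrm{KL}(P_+,P_-).
$$

Give each control an independent dummy observation from $\bar P$, which does not change the divergence. The covariates have the same law under both mixtures. Given the covariates, different cubes are independent.

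Consider a cube with $j$ subjects. Relative to fair treatments and independent draws from $\bar P$, its data have density $\mathcal L_0$ or $\mathcal L_1$, equal to the average over the signs of

$$
\prod_{i=1}^j\{1+(2A_i-1)\delta_\pi\phi(X_i)\}\{1+A_i\vartheta(X_i)\chi_i\},\qquad\chi_i=\chi(O_i).
$$

Under both mixtures, $\phi$ and $(1+\delta_\pi\phi)\vartheta$ have mean zero at every point. Hence $\mathcal L_1=\mathcal L_0$ if $j\le1$.

For general $j$, regard $\mathcal L_1-\mathcal L_0$ as a polynomial in $(\delta_\pi,\chi_1,\dots,\chi_j)$. The absolute values of its coefficients sum to at most $2\cdot3^j$. It vanishes identically when $\delta_\pi=0$, and also when all $\chi_i=0$. Every monomial therefore contains both $\delta_\pi$ and some $\chi_i$, so

$$
|\mathcal L_1-\mathcal L_0|\le2\cdot3^j\delta_\pi\max_i|\chi_i| .
$$

Also $\mathcal L_0\ge4^{-j}$. The chi-squared divergence for this cube, and hence its Kullback–Leibler divergence, is at most $C^j\delta_\pi^2\int\chi^2d\bar P$. A cube contains $j$ subjects with probability at most $(n/k)^j/j!$. Summing over $j\ge2$ and over the $k$ cubes proves the lemma. ∎

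We now bound the risk below by each $r_j$ in turn, using the testing bound. Throughout, $X$ is uniform, $\mathcal Y^{(0)}=0$, the errors are standard normal, and random visit times are uniform. The constant $c>0$ is small. The propensity score is $1/2$ unless stated otherwise.

Given $H$, let $\psi_1,\dots,\psi_H$ be rescaled copies of a smooth bump of height one, supported inside $H$ equal windows of $\mathcal T$. The expected number of visits in a window is $O(m/H)$. In the common design this requires $H\le m$, which holds below because we may assume that the rate under consideration is at least $r_0$.

**The term $r_0$.** In the common design, compare $\mathcal Y^{(1)}=0$ with a bump of height $cm^{-\gamma}$ supported in $(0,1/(2m))$. The data have the same law.

**The term $r_1$.** Let $\mathcal Y^{(1)}$ be a constant curve equal to $\pm1$, with mean $0$ or $cn^{-1/2}$. The divergence is $O(c^2)$.

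**The term $r_2$.** Take $H=\lceil r_2^{-1/\gamma}\rceil$, and compare $\mathcal Y^{(1)}=0$ with $\mathcal Y^{(1)}=cr_2\psi_w$ for $w\le H$. The divergences are $O(c^2nmr_2^{2+1/\gamma})=O(c^2\log n)$, while $\log H\gtrsim\log n$.

**The term $r_3$.** We may assume $u<1/2$, since otherwise $r_3\le r_1$. Take $k\asymp n^{2/(1+2u)}$, $\delta_\pi=ck^{-\bar\alpha}$ and $\delta_\mu=ck^{-\bar\nu}$. In Lemma 9 let $O=\pm1$ with $\mathbb E[O\mid\xi]=\delta_\mu\xi$, and set $\mathcal Y^{(1)}\equiv O$. Then $\mu^{(1)}=\delta_\mu\vartheta$, and all these laws lie in $\mathcal P$. The measurements are a randomization of $O$, so the divergence is $O(c^4n^2k^{-1-2u})=O(c^4)$. The two values of $\beta$ differ by $c_\phi\delta_\pi\delta_\mu/4\asymp r_3$.

**The term $r_4$.** Let $(x,y)$ maximize (1), with $y>0$. If $r_4^{-x}<n$, then

$$
\frac{\log n}{n^2m}=r_4^{2+x+y}\ge\frac{r_4^{2+1/\gamma}}n ,
$$

so $r_4\le r_2$ and there is nothing to prove. Otherwise $r_4^{-1/u}\ge r_4^{-x}\ge n$. For later use, we note that in all cases

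$$
r_4\le r_2\vee n^{-u}. \tag{8}
$$

Suppose now that $r_4^{-x}\ge n$. Choose a $p$-th power $k\ge n$ with $k\asymp r_4^{-x}$, and put

$$
H=\lceil r_4^{-y}\rceil,\qquad\delta_\pi=ck^{-\bar\alpha},\qquad\delta_\mu=cr_4k^{\bar\alpha}.
$$

Let $\phi,\phi_1,\dots,\phi_H$ be independent fields. Set

$$
\pi^{(1)}=\frac{1+\delta_\pi\phi}2,\qquad\mathcal Y^{(1)}=\delta_\mu\sum_{w=1}^H\xi_w\psi_w .
$$

Given $X$ and the fields, the signs $\xi_w$ are independent of each other and of $A$, with means $\vartheta_w(X)$. Under prior $0$, take $\vartheta_w=\phi_w/4$ for every $w$. Under prior $w$, change only $\vartheta_w$, to $(\phi-\delta_\pi\phi^2)/4$. Then $\beta=0$ under prior $0$, and $\beta=-c^2c_\phi r_4\psi_w/4$ under prior $w$.

The three constraints in (1) give

$$
\begin{aligned}
\|\mu^{(1)}(\cdot\,;t)\|_{C^\nu}&\lesssim\delta_\mu k^{\bar\nu}\asymp c\,r_4^{1-ux}\le c,\\
\|\mathcal Y^{(1)}\|_{C^s}&\lesssim\delta_\mu H^s\asymp c\,r_4^{1-\bar\alpha x-sy}\le c,\\
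\|\beta\|_{C^\gamma}&\lesssim c^2r_4^{1-\gamma y}\le c^2 .
\end{aligned}
$$

The second line also bounds the $C^s$ norm of the regression function in time. For small $c$, all these laws therefore lie in $\mathcal P$.

Compare priors $w$ and $0$. Let $O$ consist of a treated subject's visit times together with the measurements that fall in window $w$. Its law depends only on $\xi_w$, and

$$
\mathrm{KL}(P_+,P_-)=2\delta_\mu^2\,\mathbb E\sum_j\psi_w(T_j)^2\lesssim\delta_\mu^2m/H .
$$

Given all covariates, treatments and variables $O$, the remaining data are generated from the independent fields $\phi_{w'}$, $w'\ne w$. Their conditional law is the same under both priors. Lemma 9 thus bounds the divergence by a constant times

$$
\frac{n^2m\,\delta_\pi^2\delta_\mu^2}{kH}\asymp c^4n^2m\,r_4^{2+\kappa}=c^4\log n .
$$

Since $y>0$, we have $\log H\gtrsim\log n$, and the testing bound applies. ∎

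### A.5 Corollary 3

For bounded $m$ we have $r_1\lesssim r_2$, and $r_3\lesssim r_4$ because $\kappa\ge1/u$. Moreover, $r_4\lesssim r_2$ exactly when $\kappa\le2+2/s$. For $\gamma=s$,

$$
\kappa=\max\Big\{\frac{p+\nu/s}{\alpha+\nu},\frac1s\Big\},
$$

which gives the stated condition. If $s=\bar\alpha$, then $\kappa=1/s$ and $r_4\log n\lesssim r_2$ for every $m$, so the extra logarithm in Theorem 2 has no effect. ∎

### A.6 Theorem 4

Let $\varrho>0$ be an upper bound for the worst-case risk at $t=1/2$. We may assume that $\varrho$ is smaller than any given constant. Work in the submodel of Section A.4, and put

$$
V=\mathbb E\sum_jk_j^2,\qquad \bar k(t')=\sum_j\mathbb E[k_j\mid T_j=t'].
$$

By the Cauchy–Schwarz and Jensen inequalities, $\int\bar k^2\le mV$. The contribution of the measurement errors is orthogonal to the rest of the estimator, so under every law in the submodel

$$
V\,\mathbb E\sum_iw_i^2\le\varrho^2. \tag{9}
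$$

Both factors are positive, since the zero estimator has large risk, and hence both are finite. Average the estimator over visit times and errors. By Jensen's inequality, the resulting statistic $\sum_iA_iw_i\int\bar k\,\mathcal Y_i$ also has root mean squared error at most $\varrho$.

*A lower bound on $V$.* Take $\pi^{(1)}=1/2$, and put $\bar w=\mathbb E\sum_iA_iw_i$. The choice $\mathcal Y^{(1)}\equiv1$ gives $|\bar w\int\bar k-1|\le\varrho$. Moving a constant factor between the $w_i$ and the $k_j$, we may assume that $\int\bar k=1$ and $1/2\le\bar w\le2$.

Next let $\mathcal Y^{(1)}$ be a deterministic bump centred at $1/2$, with height $2\varrho$ and width $C\varrho^{1/\gamma}$. This lies in the model for large $C$, and forces $|\int\bar k\,\mathcal Y^{(1)}|\ge\varrho/2$. By Cauchy–Schwarz,

$$
mV\ge\int\bar k^2\gtrsim\varrho^{-1/\gamma}. \tag{10}
$$

*An upper bound on $V$.* Put $\delta_\pi=ck^{-\bar\alpha}$ and $\delta_\mu=ck^{-\bar\nu}$. Let $k$ be the largest $p$-th power with $c_\phi\delta_\pi\delta_\mu/4\ge16\varrho$, so that $k\asymp\varrho^{-1/u}$. We claim that

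$$
V\lesssim n^2\varrho^2/k. \tag{11}
$$

If $k<n$, this follows from (9), because $\mathbb E\sum_iw_i^2\ge\bar w^2/n$ when $\pi^{(1)}=1/2$.

If $k\ge n$, use the mixtures of Lemma 9 with $\mathcal Y^{(1)}\equiv\delta_\mu\xi$, and consider the auxiliary observations $O\sim\mathcal N(\delta_\mu\xi,V)$. By (9) and the bound for the averaged statistic, $\sum_iA_iw_iO_i$ estimates $\beta(1/2)$ with root mean squared error at most $2\varrho$. The two values of $\beta(1/2)$ are at least $16\varrho$ apart. Chebyshev's inequality therefore gives a test between the mixtures with both error probabilities at most $1/16$. By Pinsker's inequality their divergence is $\gtrsim1$. By Lemma 9 it is $\lesssim n^2\delta_\pi^2\delta_\mu^2/(kV)$. This proves (11).

Together, (10) and (11) give $n^2m\,\varrho^{2+1/u+1/\gamma}\gtrsim1$. ∎

### A.7 Theorem 5

Choose $R$ and $\eta$ to serve all of $\Theta$. The weights in case (i) of Lemma 1 then do not depend on the unknown triple.

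At each admissible level, the candidates are $K=0$ and the numbers $K=2^jn\le n^{2-2\eta}$, $j\ge0$, with $\sigma_{\ell,K}\le n^{-\eta}$. Put $\hat\beta_{\ell,0}=0$, $z_0=0$ and $B_{\ell,0}=h_\ell^s$. For $K>0$ put $z_K=C\sigma_{\ell,K}\sqrt{\log n}$, where $C$ is a large constant depending only on $(\Theta,p,\tau,L)$. Then $z_K$ increases and $B_{\ell,K}$ decreases with $K$.

Let $\beta_\ell=(\mathcal S^0_\ell-\mathcal S^0_{\ell-1})\beta$. Note that $\epsilon_\ell\le\sigma_{\ell,K}\sqrt{\log n}$ for $K>0$. By (5) and Lemma 8, with probability $1-O(n^{-2})$,

$$
\|\hat\beta_{\ell,K}-\beta_\ell\|\le C'B_{\ell,K}+z_K\qquad\text{for all levels and candidates.}
$$

Following Goldenshluger and Lepski (2011), let $\hat K_\ell$ minimize $\Gamma(K)+2z_K$, where

$$
\Gamma(K)=\max_{K'\ge K}\big(\|\hat\beta_{\ell,K}-\hat\beta_{\ell,K'}\|-2z_{K'}\big)_+ .
$$

On the event above, $\Gamma(K)\le2C'B_{\ell,K}$. For every candidate $K$,

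$$
\|\hat\beta_{\ell,\hat K_\ell}-\hat\beta_{\ell,K}\|\le\Gamma(\hat K_\ell\wedge K)+2z_{\hat K_\ell\vee K}\le2\{\Gamma(K)+2z_K\}.
$$

Hence $\|\hat\beta_{\ell,\hat K_\ell}-\beta_\ell\|\lesssim\min_K(B_{\ell,K}+z_K)$.

The estimator is the sum of the $\hat\beta_{\ell,\hat K_\ell}$ over admissible levels, truncated to $[-2L,2L]$. For $\ell>\ell_*$, bound the minimum by its value at $K=0$. These levels and the final approximation error contribute $O(h_{\ell_*}^s)$.

For $\ell\le\ell_*$, repeat the calculation of Section A.3 with $\sqrt{\log n}$ in place of $\sqrt{\ell+1}$. The resolutions used there are within a factor two of a candidate. The terms $r_1$ and $r_3$ become $\sqrt{\log n/n}$ and $(\log n/n^2)^{u/(1+2u)}$, and the second is larger because $u<1/2$. The other terms are unchanged. If $s=\bar\alpha$, then $r_4\log n\lesssim r_2$, as in Section A.5. ∎

### A.8 Theorem 6 and Proposition 7

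**Part a.** We have $r_3\lesssim n^{-1/2}$ exactly when $u\ge1/2$, and $r_2\lesssim n^{-1/2}$ exactly when $m\gtrsim n^{1/(2\gamma)}\log n$. Necessity follows from Theorem 2**a**. Under these two conditions $r_0\lesssim n^{-1/2}$, and $r_4\lesssim n^{-1/2}$ by (8). Sufficiency follows from Theorem 2**b**.

**Part b.** Now $r_0,r_2,r_3,r_4$ are all $o(n^{-1/2})$. Also $K\to\infty$, $K/n\to0$ and $\ell_*\to\infty$. Fix one rotation of the folds. By Section A.3, its bias given the pilot is $o(n^{-1/2})$.

Fix a level $\ell_0$. By Lemma 8, the centred contribution of the levels above $\ell_0$ has root mean squared sup-norm

$$
\lesssim n^{-1/2}\sum_{\ell>\ell_0}\sqrt{\ell+1}\,h_\ell^\tau+r_2 . \tag{12}
$$

In arm $a$, the remaining levels add up to $\hat\theta_K(Z)$ with $Z=\tilde{\mathcal Y}_{\ell_0}(t)$. Expand (3) in its centred factors. Terms with at least two such factors have $\mathbb L^2$ norm $O(1/n)$. Up to errors $O(n^{-\eta})$ in their coefficients, the linear terms are

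$$
K^{-1}\big\{(\hat F-F)^TG^{-1}U+F^TG^{-1}(\hat U-U)-F^TG^{-1}(\hat G_2-G)G^{-1}U\big\}.
$$

In particular, the coefficient of $\hat G_j-G$ for $j\ge3$ contains a factor $E$. The neglected terms are centred and independent across cubes. Their total variance is $O(K/n^2+n^{-1-2\eta})=o(1/n)$.

For a variable $W$, write $\mathbb G_jW=\bar n^{-1}\sum_{\text{fold }j}W_i-\mathbb EW$, which has variance $\mathbb EW^2/\bar n$. Put $1_a=1\{A=a\}$. Summing the linear terms over cubes gives

$$
\hat\theta_K(Z)-\mathbb E\hat\theta_K(Z)=\mathbb G_1[\Pi^g\zeta]+\mathbb G_0[1_a(\Pi^g\omega)Z]-\mathbb G_2[1_a(\Pi^g\omega)(\Pi^g\zeta)]+o_P(n^{-1/2}).
$$

We have $\|\Pi^g\omega-\omega\|\to0$ and $\|\Pi^g\zeta-\zeta\|\to0$. By (6), $Z-\mathcal S_{\ell_0}\mathcal Y(t)\to0$ in $\mathbb L^2$. The right side is therefore $\mathcal S_{\ell_0}\mathbb U^{(a)}(t)+o_P(n^{-1/2})$, where

$$
\mathbb U^{(a)}=\mathbb G_1[\mu^{(a)}(X)]+\mathbb G_0\Big[\frac{1_a\mathcal Y}{\pi^{(a)}(X)}\Big]-\mathbb G_2\Big[\frac{1_a\mu^{(a)}(X)}{\pi^{(a)}(X)}\Big].
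$$

This holds uniformly in $t$, since both sides lie in a fixed finite-dimensional space.

By the Jain–Marcus theorem and the $O_P(\sqrt n)$ fluctuations of the Poisson counts, $\sqrt n\,\mathbb U^{(a)}$ is tight in $C(\mathcal T)$. Since $\mathcal S^0_{\ell_0}$ reproduces constants on each interval,

$$
\|\mathcal S_{\ell_0}v-v\|\lesssim\sup_{|t-t'|\le h_{\ell_0}}|v(t)-v(t')|+\epsilon_{\ell_0}\|v\| .
$$

Combine this with (12), and let first $n$ and then $\ell_0$ tend to infinity. We obtain

$$
\|\hat\beta-\beta-\mathbb U^{(1)}+\mathbb U^{(0)}\|=o_P(n^{-1/2}).
$$

Over the rotations, each fold plays each role exactly once. Their average thus equals $\{(J+2)\bar n\}^{-1}\sum(\varphi_i+\beta)+o_P(n^{-1/2})$, where the sum runs over retained subjects. Hence

$$
\check\beta-\beta=N_+^{-1}\sum_{\text{retained}}\varphi_i+o_P(n^{-1/2}).
$$

The $n-N_+=o_P(n)$ omitted subjects are selected independently of the data. By the Jain–Marcus theorem, their influence functions sum to $o_P(\sqrt n)$ in sup-norm. The same theorem gives the Gaussian limit. ∎

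**Proposition 7.** The variables $\sqrt{n'}\|\check\beta_b-\beta\|$ are i.i.d. across blocks. By Theorem 6**b**, applied with sample size $n'$, their law converges to that of $\|\mathcal{GP}(0,\Sigma)\|$. This limit has a continuous distribution function, as the norm of a nonzero centred Gaussian element of $C(\mathcal T)$. Their empirical distribution function therefore converges to it uniformly, in probability. Replacing $\beta$ by $\check\beta$ shifts each variable by at most $\sqrt{n'}\|\check\beta-\beta\|=o_P(1)$. Since $\sqrt n\|\check\beta-\beta\|$ has the same limit law, the coverage tends to $1-\xi$. ∎
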